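# Zigzag inequalities for the Windy Postman Problem: complete descriptions, facets and separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corberán, Oswald, Plana, Reinelt and Sanchis found by computer that the symmetry equations and the trivial, traversing, odd-cut and zigzag inequalities describe the Windy Postman polyhedron of graphs with at most four vertices and ten edges. We prove this for any number of edges and determine how far it extends. The same system describes the polyhedron of every multigraph with a given connected underlying simple graph $H$ if and only if each block of $H$ is series-parallel or $K_4$. In an arbitrary graph, we characterize the zigzag inequalities with connected parts that induce facets other than the trivial, traversing and odd-cut ones, and we show that their Chvátal rank is exactly two. Finally, we prove the conjecture of the same authors that separating zigzag inequalities is NP-hard. This holds even for points that satisfy all odd-cut inequalities.

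**Key Words:** Windy Postman Problem, Zigzag Inequalities, Complete Description, Facets, Separation.

## 1 Introduction

This paper concerns the polyhedron of the Windy Postman Problem (WPP). An instance is a connected undirected graph in which every edge has a non-negative cost for each of its two directions. The task is to find a cheapest closed walk that uses every edge. The problem goes back to Minieka [10], and it is NP-hard because it includes the Mixed Chinese Postman Problem [11].

Its polyhedral study was begun by Grötschel and Win [8, 9, 12], who strengthened the natural linear relaxation with odd-cut inequalities. Zaragoza Martínez [13] proved that these suffice on series-parallel graphs. On $K_4$ one also needs the 3-wheel inequalities of [12], which were generalized in [4] to the odd zigzag inequalities.

The closest work to ours is that of Corberán, Oswald, Plana, Reinelt and Sanchis [3]. They computed the polyhedra of the four-vertex graphs with at most ten edges and discovered two more families, the even-even and odd-odd zigzag inequalities. They gave sufficient conditions for these to induce facets, bounded the Chvátal rank of all three families by two, and conjectured that zigzag separation is NP-hard. Their new families first occur with nine edges, so the computation leaves open whether more edges bring further families.

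Section 2 fixes the notation and writes the three families in a common form. In Section 3 we prove that no further family occurs on four vertices (Theorem 1). We then replace the facet conditions of [3] by a necessary and sufficient one for connected parts (Theorem 2), and characterize the underlying graphs on which the system is complete for all edge multiplicities (Theorem 3). Section 4 shows that the rank bound of [3] is exact for these facets. The separation conjecture is proved in Section 5 (Theorem 4).

## 2 Problem formulation and known results

Graphs are connected and loopless, and may have parallel edges. Each edge $e$ of $G=(V,E)$, with ends $i$ and $j$, has its own two variables $x_{ij}$ and $x_{ji}$, which count its traversals in the two directions. We put $s_e=x_{ij}+x_{ji}-1$ and $s(A)=\sum_{e\in A}s_e$. The cut defined by $S\subseteq V$ is $\delta(S)$, and $S$ is *odd* if $|\delta(S)|$ is odd. We write $r^+=\max\{r,0\}$.

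Let $P(G)$ be the polyhedron given by the traversing inequalities, the symmetry equations and the trivial inequalities:

$$s_e\ge 0\qquad \forall e\in E,\tag{1}$$

$$\sum_{\{i,j\}\in\delta(i)}(x_{ij}-x_{ji})=0\qquad\forall i\in V,\tag{2}$$

$$x\ge 0.\tag{3}$$

Its integer points are the *tours*, and their convex hull is $\mathrm{WPP}(G)$. Tours satisfy the odd-cut inequalities

$$s(\delta(S))\ge 1\qquad\forall S\subset V,\ S\text{ odd}.\tag{4}$$

We denote the solution set of (1)–(4) by $O(G)$.

The *configuration graph* $\widehat G$ of a partition of $V$ is obtained by shrinking each nonempty part, deleting loops and keeping parallel edges. Restriction to $\widehat G$ maps tours to tours and $O(G)$ into $O(\widehat G)$.

If the parts are *connected*, that is, induce connected subgraphs, then each $x\in O(\widehat G)$ has a *heavy extension* in $O(G)$. To obtain it, route the imbalances along a spanning tree of each part, and then add 3 to both variables of each edge inside a part. Such edges get $s_e\ge5$. The extension is integral or half-integral if $x$ is. In particular, $\mathrm{WPP}(\widehat G)$ is then the projection of $\mathrm{WPP}(G)$.

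We use the following known results.

- **(A)** The affine hull of $\mathrm{WPP}(G)$ is given by (2) [8], and the vertices of $P(G)$ are half-integral [12].
- **(B)** If $G$ is series-parallel, that is, has no $K_4$ minor, then $\mathrm{WPP}(G)=O(G)$ [13].
- **(C)** For a partition into connected parts, a facet-inducing inequality for $\mathrm{WPP}(\widehat G)$, extended by zero coefficients, is facet-inducing for $\mathrm{WPP}(G)$ [5].
- **(D)** A *$T$-join* is an edge set whose set of odd-degree vertices is $T$. Let $|T|$ be even. A non-negative edge vector with weight at least one on every cut $\delta(S)$ with $|S\cap T|$ odd dominates a convex combination of $T$-joins [7].

We now describe the zigzag inequalities of [3, 4]. Let $M^1,\dots,M^4$ partition $V$, where for convenience empty parts are allowed. Let $K$ be the complete graph on $\{1,2,3,4\}$, whose edges we call *links*. For a link $b=ij$, the *bundle* $E_b$ consists of the edges between $M^i$ and $M^j$. We put $m_b=|E_b|$ and $s_b=s(E_b)$.

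The links of the cycle $C=\{12,23,34,14\}$ receive a *zigzag direction* according to Table 1. Those in $J$ are directed out of $\{1,3\}$, and those in $J'$ into $\{1,3\}$. If $T$ indexes the odd parts, then $J$ and $J'$ are the only two $T$-joins contained in $C$.

| Type | $T$ | $J$ | $J'$ | $Z(x)$ |
|---|---|---|---|---|
| odd | $1,2,3,4$ | $12,34$ | $23,14$ | $W+s_{13}+s_{24}-2$ |
| even-even | $2,4$ | $12,14$ | $23,34$ | $W+s_{13}+2s_{24}-2$ |
| odd-odd | $2,3$ | $12,14,34$ | $23$ | $W+s_{23}+2s_{13}+2s_{24}-\frac52$ |

Table 1: The zigzag inequalities $Z(x)\ge0$, with $W$ defined in (6).

A *zigzag configuration* consists of such a partition and a set $F\subseteq\delta(M^1\cup M^3)$ for which, with $F_b=F\cap E_b$ and $a_b=m_b-2|F_b|$,

$$\sum_{b\in J}\left(a_b+\tfrac12\right)=\sum_{b\in J'}\left(a_b+\tfrac12\right).\tag{5}$$

For $e\in\delta(M^1\cup M^3)$, let $x_e^{\to}$ and $x_e^{\leftarrow}$ be its variables along and against the zigzag. Put $t_e=x^{\leftarrow}_e$ if $e\notin F$, and $t_e=s_e+x_e^{\to}$ if $e\in F$. With $\varphi_b=x^{\to}(E_b)-x^{\leftarrow}(E_b)$, let

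$$W=\sum_{e\in\delta(M^1\cup M^3)}\left(t_e+\tfrac12 s_e\right)=\sum_{b\in C}\Big(2x^{\leftarrow}(E_b\setminus F_b)+2s(F_b)+\tfrac12(\varphi_b-a_b)\Big).\tag{6}$$

The coefficients of $(x_e^{\to},x_e^{\leftarrow})$ in $W$ are $(\frac12,\frac32)$ for $e\notin F$ and $(\frac52,\frac32)$ for $e\in F$. Thus every variable has a non-negative coefficient in $Z$.

Subtracting half the net flow out of $M^1\cup M^3$, which is zero by (2), changes these pairs to $(0,2),(2,2)$ on $J$ and to $(1,1),(3,1)$ on $J'$. Together with (5), this turns the rows of Table 1 into inequalities (8), (11) and twice (14) of [3].

An *idle pair* is a pair of parallel edges that $x$ traverses exactly once each, in opposite directions. Part (a) of the next lemma is the rounding argument of [3] in our notation.

**Lemma 1** *Let $x\in O(G)$ and let $Z\ge0$ be a zigzag inequality.*

*(a) $Z(x)\ge\sum_e t_e-1$. If $x$ is a tour, then $Z(x)\ge0$.*

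*(b) If $Z(x)<0$, then all six bundles are nonempty.*

*(c) Let $(G,x)$ arise from a graph $G'$ and a point $x'\in O(G')$ by adding vertices and idle pairs. If $Z(x)<0$, then $t_e=0$ on the new edges of $\delta(M^1\cup M^3)$, and the configuration restricts to one of $G'$, of the same type, with $Z'(x')=Z(x)$.*

*(d) If $x$ is a heavy extension from $\widehat G$ and $Z(x)<0$, then $Z\ge0$ is a zigzag inequality of $\widehat G$.*

**Proof:** (a) Put $\sigma(S)=\frac12(s(\delta(S))-1)$, which is non-negative for odd $S$. For the three types, $Z(x)-\sum t_e+1$ equals respectively

$$\sigma(M^1)+\sigma(M^3)+s_{24},\qquad \sigma(M^2)+\sigma(M^4)+s_{13}+s_{24},$$

$$\sigma(M^2)+\sigma(M^3)+\sigma(M^3\cup M^4)+s_{13}+s_{24}.$$

This gives the bound. By (2) and (5),

$$\tfrac12\sum_{b\in C}(\varphi_b-a_b)=\sum_{b\in J'}(\varphi_b-a_b)+\tfrac14(|J|-|J'|).$$

For a tour, $\varphi_b-a_b\equiv s_b \pmod 2$. By (6), $Z(x)$ is then an integer congruent to $s(\delta(M^1\cup M^2))$, $s(\delta(M^3))$ or $2s_{23}$, respectively. These numbers are even, so $Z(x)\ge-1$ implies $Z(x)\ge0$.

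(b) Otherwise the configuration graph is series-parallel. By (B), the restriction of $x$ to it is a convex combination of tours, and (a) gives $Z(x)\ge0$.

(c) An edge of an idle pair has $t_e\in\{0,1\}$, so $t_e=0$ by (a). Hence each new pair in $\delta(M^1\cup M^3)$ has exactly one edge in $F$. Deleting the new pairs changes neither the parities of the parts, nor the numbers $a_b$, nor $Z(x)$.

(d) An edge with $s_e\ge5$ between two different sets $M^i$ would give $Z(x)\ge\frac12s_e-\frac52\ge0$. ♦

## 3 WPP polyhedra described by zigzag inequalities

A *circulation* on $K$ is a family of real numbers $f_{ij}=-f_{ji}$ with $\sum_jf_{ij}=0$ for each $i$. By (5), a zigzag configuration determines a unique circulation $z$ with value $a_b+\frac12$ in the zigzag direction of each $b\in C$. The values $z_{13}$ and $z_{24}$ are integers, and

$$z_{13}\not\equiv m_{13},\qquad z_{24}\not\equiv m_{24}\pmod 2.\tag{7}$$

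Indeed, $z_{13}=-z_{12}-z_{14}\equiv m_{12}+m_{14}+\deg_J(1)-1$, while $\deg_J(1)\equiv m_{12}+m_{13}+m_{14}$. The same computation applies at vertex 2.

We call the configuration, and its inequality, **proper** if

$$F_b\ne E_b\ \ \forall b\in C,\qquad |z_{13}|<m_{13},\qquad |z_{24}|<m_{24}.$$

**Theorem 1** *If $G$ has at most four vertices and any number of edges, then $\mathrm{WPP}(G)$ is the set of points of $O(G)$ that satisfy all proper zigzag inequalities.*

To prove this, we round the net flow of a fractional point to a random integer circulation, in such a way that each link takes few values (Section 3.1). We then compare costs one bundle at a time (Section 3.2). When the comparison fails, we find a violated zigzag inequality (Section 3.3).

### 3.1 Rounding circulations

Fix the numbers $m_b$, and let $T$ be the set of vertices $i$ of $K$ with $\sum_jm_{ij}$ odd. For an integer circulation $f$, the set $I(f)=\{b: f_b\not\equiv m_b \pmod 2\}$ is a $T$-join. For every $T$-join $I$, the *class* $L_I=\{f:I(f)=I\}$ is nonempty, because the Eulerian set $I\triangle\{b:m_b\text{ odd}\}$ has an Eulerian orientation. Each class is a coset of the lattice of even circulations.

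Fix a real circulation $\varphi$, and let $\lambda$ be a probability distribution on the $T$-joins. A *rounding* for $\lambda$ is a random integer circulation $f$, with finitely many values, such that $\mathbb Ef=\varphi$ and $\Pr(f\in L_I)=\lambda_I$ for all $I$. The *width* of a link $b$ is the difference between the largest and smallest values that $f_b$ takes with positive probability.

A *centre* is a circulation $z$ with values in $\mathbb Z+\frac12$ on a 4-cycle $C$ and integer values on the two other links, the *diagonals*. Write $C=\delta(S)$ and measure the flows on $C$ out of $S$. For an integer circulation $f$, write

$$f_b-z_b=2q_b+\eta_b,\qquad q_b\in\mathbb Z,\quad \eta_b=\pm\tfrac12\qquad(b\in C).$$

This identifies the integer circulations with the pairs $(q,\eta)$ such that $\sum_{b\in C}(2q_b+\eta_b)=0$. The classes correspond to the eight vectors $\eta$ with an even number of positive entries.

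Let $J$ be the $T$-join with all $\eta_b=\frac12$, and $J'$ the one with all $\eta_b=-\frac12$. Then $J\triangle J'=C$, and replacing $S$ by its complement exchanges $J$ and $J'$. The sum $\sum_bq_b$ equals $-1$ on $L_J$, $1$ on $L_{J'}$, and $0$ on the other classes.

Let $N(z)$ consist of the following fourteen circulations:

- the six with $q=0$, one in each class other than $L_J$ and $L_{J'}$;
- the four in $L_J$ with one $q_b=-1$ and the other entries zero;
- the four in $L_{J'}$ with one $q_b=1$ and the other entries zero.

On a diagonal $b$, all of these have $f_b-z_b\in\{-1,0,1\}$. The four in $L_J$ have $f_b-z_b=\pm1$, and both signs occur.

In every rounding, $q_b$ has the same mean $\bar q_b=\frac12\big(\varphi_b-z_b-\sum_I\lambda_I\eta_b(I)\big)$. These numbers satisfy $\sum_b\bar q_b=\lambda_{J'}-\lambda_J$. Define

$$\varepsilon_z(\lambda)=\lambda_J+\lambda_{J'}-\sum_{b\in C}|\bar q_b|.$$

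This is continuous in $\lambda$ and independent of the choice of $S$. We call $z$ *active* for $\lambda$ if $\varepsilon_z(\lambda)>0$.

**Lemma 2** *(a) Let $z$ be a centre, and let numbers $\varepsilon_b\ge0$ $(b\in C)$ satisfy $2\sum_b\varepsilon_b=\varepsilon_z(\lambda)$. There is a rounding with values in $N(z)$ such that*

$$\Pr(q_b=\pm1)=(\pm\bar q_b)^++\varepsilon_b\qquad(b\in C).$$

*The links $b\in C$ with $\varepsilon_b>0$ have width three, and all other links have width at most two.*

*(b) If no centre is active, there is a rounding in which all widths are at most two.*

*(c) At most one centre is active, and an active centre has $\lambda_J,\lambda_{J'}>0$.*

**Proof:** (a) Give the stated probabilities to the eight points with $q\ne0$. Give each of the other six points the probability $\lambda_I$ of its class. The total weights on $L_{J'}$ and $L_J$ have sum $\lambda_{J'}+\lambda_J$ and difference $\lambda_{J'}-\lambda_J$, so all class probabilities are correct. Also $\mathbb Eq_b=\bar q_b$. Hence $\mathbb Ef=\varphi$ on $C$, and therefore on the diagonals. The claim on widths follows because, in $N(z)$, we have $f_b-z_b=\pm\frac32$ exactly when $q_b=\pm1$.

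(b) We use nearest lattice points, with the Euclidean norm over the six links. The cycle inequalities below are those that describe the Voronoi cell of the lattice of integer flows; see Bacher, de la Harpe and Nagnibeda [2] and Amini [1].

On the space of real circulations, consider

$$\Psi(z)=\sum_I\lambda_I\min_{f\in L_I}\big(\|f\|^2-2z\cdot(f-\varphi)\big)=\sum_I\lambda_I\,\mathrm{dist}(z,L_I)^2-\|z\|^2+2z\cdot\varphi .$$

The distances are bounded, so $\Psi$ has a maximizer $z$. Near $z$, each minimum is a minimum of finitely many affine functions, and zero is a supergradient of the concave function $\Psi$ at $z$. Therefore

$$\varphi\in\sum_I\lambda_I\,\mathrm{conv}\{f\in L_I: f\text{ is a nearest point of }L_I\text{ to }z\}.$$

So there is a rounding all of whose values are nearest to $z$ in their classes. We may assume that it has a link of width at least three, say $f_{12}-g_{12}\ge3$ for two of its values $f$ and $g$.

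Put $u=f-z$ and $v=z-g$. Let $\gamma$ be the unit flow around a directed cycle of length $\ell$. Comparing $f$ with $f-2\gamma$, and $g$ with $g+2\gamma$, gives $u\cdot\gamma\le\ell$ and $v\cdot\gamma\le\ell$. By flow conservation,

$$4u_{12}=(u_{12}+u_{23}+u_{31})+(u_{12}+u_{24}+u_{41})\le6,$$

and likewise for $v$. Since $u_{12}+v_{12}\ge3$, equality holds throughout. Thus, for some $\tau$,

$$u_{12}=\tfrac32,\qquad u_{23}=u_{41}=\tfrac34+\tau,\qquad u_{24}=u_{31}=\tfrac34-\tau,\qquad u_{34}=2\tau .$$

The two 4-cycles through $12$ give $|\tau|\le\frac14$. The vector $v$ has the same form, with a parameter $|\tau'|\le\frac14$. Since $u_{23}+v_{23}=\frac32+\tau+\tau'$ is an integer, $\tau=\tau'=\pm\frac14$. Hence $z=f-u$ is a centre.

For a centre $z$, the nearest points of every class lie in $N(z)$:

- A point with $q=0$ has squared distance at most 3 from $z$. Any other point of its class has at least two nonzero $q_b$, and so has squared distance at least 5.
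- In $L_J$ and $L_{J'}$, the difference $f-z$ is odd on both diagonals. The points of $N(z)$ have squared distance 5. All others have at least two nonzero $q_b$, and so have squared distance at least 7.

Our rounding therefore has values in $N(z)$, and $\lambda_J+\lambda_{J'}=\sum_b\mathbb E|q_b|\ge\sum_b|\bar q_b|$. As $z$ is not active, $\varepsilon_z(\lambda)=0$. Now apply (a) with all $\varepsilon_b=0$.

(c) The second claim follows from $\sum_b|\bar q_b|\ge|\lambda_J-\lambda_{J'}|$.

Let $z'$ be active, with cycle $C'$ and variables $q'$. Every rounding has $\sum_{b\in C'}\mathbb E|q'_b|\ge\mathbb E|\sum_{b\in C'}q'_b|>\sum_{b\in C'}|\bar q'_b|$, so some $q'_b$ takes both signs. On that link, $f_b$ takes a value at least $z'_b+\frac32$ and a value at most $z'_b-\frac32$.

Suppose that $z$ is also active. Fix $b\in C$ and use (a) with $2\varepsilon_b=\varepsilon_z(\lambda)$. Then $b$ is the only link of width at least three, and its extreme values are $z_b\pm\frac32$. Hence $b\in C'$ and $z'_b=z_b$. This holds for all $b\in C$, so $z'=z$. ♦

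### 3.2 Bundles of parallel edges

Let $B$ be a set of $m\ge1$ parallel edges with a chosen forward direction. Let $x$ satisfy (1) and (3) on $B$ and have net forward flow $\varphi$. Let $c$ be an integer cost vector with $c_e^{\to}+c_{e'}^{\leftarrow}\ge0$ for all $e,e'\in B$. Denote by $h(k)$ the least cost of an integer vector on $B$ that satisfies (1) and (3) and has net flow $k$.

For an integer $a\equiv m\pmod2$, put

$$\rho=\min\{x^{\leftarrow}(B\setminus F)+s(F):\ F\subseteq B,\ m-2|F|=a\},\tag{8}$$

with $\rho=\infty$ if $|a|>m$.

**Lemma 3** *Let $\xi$ be a random integer with $\mathbb E\xi=\varphi$ and $\Pr(\xi\not\equiv m \bmod 2)\le s(B)$.*

*(a) Suppose that $\xi\in\{a-1,a,a+1,a+2\}$, and put $\mu_j=\Pr(\xi=a+j)$. Then $\rho\ge(\mu_{-1}-\mu_2)^+$. If moreover $\rho\ge\mu_{-1}$, then $cx\ge\mathbb Eh(\xi)$.*

*(b) If the values of $\xi$ lie among three consecutive integers, then $cx\ge\mathbb Eh(\xi)$.*

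**Proof:** Part (b) follows from (a). The three integers lie in some set $\{a-1,\dots,a+2\}$ with $a\equiv m$, and then $\mu_{-1}=0$ or $\mu_2=0$, so $\mu_{-1}=(\mu_{-1}-\mu_2)^+$.

To prove (a), put $X=\frac12(s(B)-\varphi+a)$. Since $s(B)\ge\mu_{-1}+\mu_1$ and $\varphi-a=-\mu_{-1}+\mu_1+2\mu_2$, we have $X\ge\mu_{-1}-\mu_2$. Every $F$ in (8) satisfies

$$X=x^{\leftarrow}(B)-|F|\le x^{\leftarrow}(B\setminus F)+s(F).$$

As $\rho\ge0$, the first claim follows.

Adding a multiple of the net flow to the cost changes $cx$ and $\mathbb Eh(\xi)$ equally. We may therefore assume that $\min_ec_e^{\to}=0$ and $\min_ec_e^{\leftarrow}=d\ge0$. For $k\ge m$, we can orient each edge in its cheaper direction and add free forward traversals. This gives $h(k)\le\sum_e\min\{c_e^{\to},c_e^{\leftarrow}\}\le cx$, which settles the case $a\ge m+2$. If $a\le-m-2$, then $\xi\le-m$, and the same argument applies with the directions exchanged. So let $|a|\le m$.

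A forward traversal of $e$ can be replaced by a backward one and two free forward traversals. A backward traversal can be replaced by a forward one and two backward traversals of cost $d$. Thus we may lower $c_e^{\to}$ to $\min\{c_e^{\to},c_e^{\leftarrow}\}$ and $c_e^{\leftarrow}$ to $\min\{c_e^{\leftarrow},c_e^{\to}+2d\}$. This preserves $h$ and the two minimum costs, and does not increase $cx$. With $w_e=c_e^{\leftarrow}-c_e^{\to}$, we now have

$$0\le w_e\le2d,\qquad c_e^{\to}\ge(d-w_e)^+ .$$

Let $F$ consist of $\frac12(m-a)$ edges with smallest $w_e$, and put

$$\kappa=c^{\to}(B\setminus F)+c^{\leftarrow}(F),\qquad w=\max(\{0\}\cup\{w_e:e\in F\}),\qquad w'=\min(\{d\}\cup\{w_e:e\notin F\}).$$

Orient $F$ backward and the other edges forward. Reversing at most one edge and adding cheapest traversals shows that

$$h(a-1)\le\kappa+w',\quad h(a)\le\kappa,\quad h(a+1)\le\kappa+\min\{0,d-w\},\quad h(a+2)\le\kappa-w.\tag{9}$$

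An edge $e\notin F$ contributes $c_e^{\to}s_e+w_ex_e^{\leftarrow}\ge w_ex_e^{\leftarrow}$ to $cx-\kappa$. An edge $e\in F$ contributes

$$c_e^{\to}s_e+w_e(x_e^{\leftarrow}-1)\ \ge\ ds_e-w_ex_e^{\to}\ \ge\ ds_e-wx_e^{\to}=(d-w)s_e+w(x_e^{\leftarrow}-1).$$

If $w\le d$, then $w\le w'\le d$, and summing gives

$$cx-\kappa\ge wX+(w'-w)\rho\ge w'\mu_{-1}-w\mu_2 .$$

If $w>d$, we use $w_e\ge w$ for $e\notin F$, and $w\le2d$, to get

$$cx-\kappa\ge wX+(d-w)s(B)=\left(d-\tfrac w2\right)s(B)-\tfrac w2(\varphi-a)\ge d\mu_{-1}+(d-w)\mu_1-w\mu_2 .$$

In both cases (9) yields $cx\ge\mathbb Eh(\xi)$. ♦

### 3.3 Graphs with four vertices

**Proof of Theorem 1:** By (B), we may assume that $V=\{1,2,3,4\}$ and that all six bundles are nonempty. Let $x\in O(G)\setminus\mathrm{WPP}(G)$, and let $\varphi$ be its net flow on $K$. We find a proper zigzag inequality violated by $x$.

Choose a valid inequality for $\mathrm{WPP}(G)$, with integer coefficient vector $c$ and right-hand side $\beta$, such that $cx<\beta$. Adding two opposite traversals within a bundle turns a tour into a tour. Hence the restriction $c_b$ of $c$ to each bundle satisfies the assumption of Section 3.2; let $h_b$ be the corresponding function. For an integer circulation $f$, the vectors attaining the values $h_b(f_b)$ together form a tour, so $\sum_bh_b(f_b)\ge\beta$. Consequently,

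$$\text{no rounding satisfies } c_bx_b\ge\mathbb Eh_b(f_b)\text{ for all six links }b.\tag{10}$$

For a distribution $\lambda$, put $p_b=\sum_{I\ni b}\lambda_I$. Let $\Lambda$ be the polytope of distributions on the *acyclic* $T$-joins that satisfy $p_b\le s_b$ for all $b$. It is nonempty by (4) and (D). In a rounding for $\lambda\in\Lambda$, each $f_b$ satisfies the hypotheses on $\xi$ in Lemma 3.

*Step 1: the partition.* By (10) and Lemmas 2 and 3(b), each $\lambda\in\Lambda$ has exactly one active centre. The sets $\{\lambda\in\Lambda:\varepsilon_z(\lambda)>0\}$ are therefore disjoint, relatively open, and cover the connected set $\Lambda$. So a single centre $z$ is active on all of $\Lambda$. Its two $T$-joins satisfy

$$\lambda_J>0\quad\text{and}\quad\lambda_{J'}>0\qquad\forall\lambda\in\Lambda.\tag{11}$$

In particular, there are two distinct acyclic $T$-joins, so $T\ne\emptyset$. The spanning cycle $C=J\triangle J'$ splits into two acyclic $T$-joins $I$ and $I'$. If $J\cap J'\neq\emptyset$, then $J$ and $J'$ both contain a diagonal and so differ from $I$ and $I'$. Moving weight $\min\{\lambda_J,\lambda_{J'}\}$ from $J$ to $I$ and from $J'$ to $I'$ would then increase no $p_b$, and would contradict (11). Hence $J$ and $J'$ partition $C$.

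They are two perfect matchings, two paths of length two, or paths of lengths three and one. We can therefore choose $S$ and number the vertices so that $S=\{1,3\}$ and $T,J,J'$ form a row of Table 1.

*Step 2: the set $F$.* From now on, measure the flows on $C$ in the zigzag direction. This changes the signs of $q_b$ and $\eta_b$ on $J'$, and leaves Lemma 2(a) unchanged. Put $a_b=z_b-\frac12$. For $b\in J$, the circulations in $L_{J'}$ have $f_b\equiv a_b$ and $f_b\equiv m_b$. For $b\in J'$, the same holds for $L_J$. Thus $a_b\equiv m_b\pmod 2$. Let $\rho_b$ be the value (8) for $E_b$ and $a_b$.

Fix $\lambda\in\Lambda$ and put $n_b=-\bar q_b=\frac12(p_b-\varphi_b+a_b)$. In the roundings of Lemma 2(a), the diagonals have width at most two. Each $b\in C$ has

$$f_b\in\{a_b-1,\dots,a_b+2\},\qquad\Pr(f_b=a_b-1)=n_b^++\varepsilon_b ,\qquad\Pr(f_b=a_b+2)=(-n_b)^++\varepsilon_b.$$

Lemma 3(a) gives $\rho_b\ge n_b^+$. If $2\sum_{b\in C}(\rho_b-n_b^+)\ge\varepsilon_z(\lambda)$, we could choose $\varepsilon_b\le\rho_b-n_b^+$ for all $b\in C$, and Lemma 3 would contradict (10). Since $2n_b^+-|n_b|=n_b$, it follows that

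$$2\sum_{b\in C}\rho_b<\lambda_J+\lambda_{J'}+\sum_{b\in C}n_b.\tag{12}$$

Each $\rho_b$ is thus finite. Let $F_b$ attain it, a choice that does not depend on $\lambda$. Since $z$ is a circulation, $F=\bigcup_bF_b$ satisfies (5).

Moreover, $F_b\ne E_b$. Otherwise $\rho_b=s_b\ge p_b\ge\Pr(f_b=a_b-1)$ in every rounding, and the choice $2\varepsilon_b=\varepsilon_z(\lambda)$ would again contradict (10).

By (6) and (12),

$$W<\omega(\lambda):=\lambda_J+\lambda_{J'}+\tfrac12\sum_{b\in C}p_b\qquad\forall\lambda\in\Lambda.\tag{13}$$

*Step 3: the violation.* Let $\lambda$ minimize $\omega$ on $\Lambda$. By (11), a small weight can be moved away from $J$ and from $J'$. If such a move decreases $\omega$ and increases only one $p_b$, then $p_b=s_b$.

- *Odd type.* The acyclic $T$-joins are $J$, $J'$, $\{13,24\}$ and the four stars. Their coefficients in $\omega$ are $2$, $2$, $0$ and $1$, so $\omega=2-p_{13}-p_{24}$. Moving weight from $J$ and $J'$ to the stars at 1 and 3 shows that $p_{13}=s_{13}$. The stars at 2 and 4 give $p_{24}=s_{24}$.

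- *Even-even type.* The acyclic $T$-joins are $J$, $J'$, $\{24\}$ and the two paths through the link $13$. Their coefficients are $2$, $2$, $0$ and $1$, so $\omega=2-p_{13}-2p_{24}$. Moving weight from $J$ to $\{24\}$ gives $p_{24}=s_{24}$. Moving weight from $J$ and $J'$ to the two paths through $13$ gives $p_{13}=s_{13}$.

- *Odd-odd type.* The acyclic $T$-joins are $J$, $J'$, $I_1=\{12,13\}$, $I_2=\{24,34\}$ and $I_3=\{24,14,13\}$, with coefficients $\frac52,\frac32,\frac12,\frac12,\frac12$. Moving weight from $J$ and $I_3$ to $I_1$ and $I_2$ decreases $\omega$ and increases no $p_b$. Hence $\lambda_{I_3}=0$, and $\omega=\frac52-p_{23}-2p_{13}-2p_{24}$. Moving weight from $J$ to $J'$, $I_1$ or $I_2$ gives $p_b=s_b$ for $b=23$, $13$ and $24$, respectively.

In each case, (13) states that $Z(x)<0$.

*Step 4: properness.* Keep this $\lambda$. Let $b$ be a diagonal, directed so that $z_b\ge0$. We have just shown that $p_b=s_b$. Use Lemma 2(a) with all four $\varepsilon$-values positive. Then $f_b-z_b\in\{-1,0,1\}$, and the value 1 has positive probability. By (7), $p_b=\Pr(f_b=z_b)$. If $z_b\ge m_b$, then $z_b\ge m_b+1$ by (7), and

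$$s_b\ge\varphi_b-m_b\ge\mathbb E(f_b-z_b+1)>p_b,$$

a contradiction. So the violated inequality is proper. ♦

### 3.4 Facet-inducing zigzag inequalities

To a proper configuration on a four-vertex graph we associate a point $x^\circ$ as follows.

- The edges of $F$ are traversed once against the zigzag.
- For $b\in C$, the edges of $E_b\setminus F_b$ are traversed once along the zigzag, except that one of them, $e_b$, has $(x^{\to},x^{\leftarrow})=(\frac32,0)$.
- On a diagonal $b$, one edge has values $(\frac12,\frac12)$. The other edges are traversed once, with total net flow $z_b$.

Properness and (7) make this possible. The net flow of $x^\circ$ is $z$, and $s_b=\frac12$ on the spanning cycle $C$, so $x^\circ\in O(G)$. All $t_e$ vanish, and $Z(x^\circ)=-1$.

**Lemma 4** *A zigzag inequality $Z'\ge0$ violated by $x^\circ$ has the same type, cycle, zigzag directions and set $F$ as $Z\ge0$. In particular, it is proper and $Z'=Z$.*

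**Proof:** By Lemma 1, its parts are singletons and $\sum t'_e<1$. An edge of its cut with values $(\frac12,\frac12)$ has $t'_e=\frac12$. Each 4-cycle other than $C$ contains both diagonals, so its cycle is $C$.

Since $C$ splits into two $T$-joins in only one way, the zigzag directions are either all the same or all reversed. In the second case each $e_b$ has $t'_{e_b}\ge\frac12$, which is impossible. So the directions agree, and then each $e\in F\triangle F'$ has $t'_e\ge1$. Hence $F'=F$. The type and the terms of $Z'$ outside $W$ are determined by $T$ and $C$. ♦

**Theorem 2** *Let $G$ be any graph.*

*(a) A zigzag inequality with four nonempty connected parts induces a facet of $\mathrm{WPP}(G)$ other than those induced by (1), (3) and (4) if and only if it is proper.*

*(b) Let $V$ be partitioned into at most four connected parts. If a facet is induced by an inequality with zero coefficients on all edges inside the parts, then it is induced by a trivial, traversing, odd-cut or proper zigzag inequality of $\widehat G$.*

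**Proof:** We begin with (b). The inequality is valid for the projection $\mathrm{WPP}(\widehat G)$. By Theorem 1 and Farkas' lemma, its slack is, modulo (2), a non-negative constant plus a non-negative combination of slacks of the listed inequalities. These are valid for $\mathrm{WPP}(G)$, and none is tight on all of it. Any one with a positive multiplier is tight on the facet, and therefore induces it.

For (a), suppose first that $Z\ge0$ is proper. The point $x^\circ$ lies in the affine hull of $\mathrm{WPP}(\widehat G)$. By Lemma 4, it violates $Z\ge0$ and no other inequality of the complete system of Theorem 1. So $Z\ge0$ induces a facet of $\mathrm{WPP}(\widehat G)$, and by (C) a facet of $\mathrm{WPP}(G)$. Every inequality inducing this facet is violated by a heavy extension of $x^\circ$. As that extension lies in $O(G)$, none of (1), (3), (4) induces the facet.

Conversely, suppose that $Z\ge0$ induces a facet not induced by (1), (3) or (4). By (b), a proper zigzag inequality of $\widehat G$ induces the same facet. A heavy extension of its point $x^\circ$ then violates $Z\ge0$, which is proper by Lemma 4. ♦

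Table 2 lists a proper configuration of each type. The facet theorems of [3] require $m_{13}\ge2$ for the even-even type and $F_{14}\ne\emptyset$ for the odd-odd type. The last two rows are thus facets that those theorems do not cover.

| Type | $(m_{12},m_{23},m_{34},m_{14},m_{13},m_{24})$ | $F$ | $(z_{13},z_{24})$ |
|---|---|---|---|
| odd | $(1,1,1,1,1,1)$ | empty | $(0,0)$ |
| even-even | $(2,2,3,3,1,1)$ | all but one edge of each $E_b$, $b\in C$ | $(0,0)$ |
| odd-odd | $(1,4,1,1,4,4)$ | empty | $(-3,-3)$ |

Table 2: Proper configurations on four vertices.

### 3.5 Graphs with more than four vertices

A *multigraph on* a simple graph $H$ is obtained by replacing each edge of $H$ by one or more parallel edges.

**Theorem 3** *For a connected simple graph $H$, the following are equivalent.*

*(i) For every multigraph $G$ on $H$, the system (1)–(4) together with the zigzag inequalities describes $\mathrm{WPP}(G)$.*

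*(ii) Every block of $H$ is series-parallel or is $K_4$.*

The obstruction is $K_4$ with one edge subdivided. Table 3 defines a multigraph $G_5$ on it, and a point $x^*$.

| Ends $i,j$ | Values $(x^*_{ij},x^*_{ji})$, one pair per edge |
|---|---|
| $1,2$ | $(\frac32,0)$ |
| $3,4$ | $(\frac32,0)$ |
| $1,4$ | $(\frac32,0),\ (0,1),\ (0,1),\ (0,1)$ |
| $1,3$ | $(\frac12,\frac12)$ |
| $2,4$ | $(\frac12,\frac12)$ |
| $2,5$ | $(\frac74,\frac14)$ |
| $5,3$ | $(\frac32,0),\ (\frac12,\frac12),\ (\frac12,\frac12)$ |

Table 3: The graph $G_5$ and the point $x^*$.

**Lemma 5** *The point $x^*$ lies in $O(G_5)$ and satisfies all zigzag inequalities, but does not lie in $\mathrm{WPP}(G_5)$.*

**Proof:** Conditions (1)–(3) are immediate. Each bundle of the spanning cycle $1,2,5,3,4$ has $s\ge\frac12$, which gives (4).

Suppose that $x^*$ violates a zigzag inequality. By Lemma 1(b), three of its parts are pairwise adjacent single vertices. The only triangles are $124$ and $134$, so the remaining part is $\{3,5\}$ or $\{2,5\}$.

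If $\{2,5\}$ is shrunk, every 4-cycle contains the link $23$ or both of the links $13$ and $24$. The cut thus contains two edges with values $(\frac12,\frac12)$, and Lemma 1(a) excludes a violation.

If $\{3,5\}$ is shrunk, consider the proper odd-odd configuration in which $F$ consists of the three edges with values $(0,1)$. The restriction of $x^*$ is its point $x^\circ$, with $\frac14$ added to both variables of the edge $23$. Since zigzag coefficients are non-negative, Lemma 4 shows that only this inequality can be violated. The two coefficients of the edge $23$ sum to 4, so $Z(x^*)=-1+1=0$. Hence $x^*$ satisfies all zigzag inequalities.

Now suppose that $x^*$ is a convex combination of tours with positive weights. Each of these tours is tight in all the constraints (1), (3), (4) that are tight at $x^*$. The odd sets $\{3\}$, $\{3,4\}$ and $\{2,5\}$ then give $s_{34}=s_{14}=s_{12}=1-s_{53}$ in each tour. So the tours with $s_{53}=1$ have total weight $\frac12$.

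Such a tour traverses each of the six edges between $\{1,3\}$ and $\{2,4\}$ once, in the direction given by $x^*$. Their total net flow is zero. By (2), the net flow on the bundle $53$ is zero, and hence so is the net flow on the single edge $25$. The tour thus has $x_{52}\ge1$. This gives $x^*_{52}\ge\frac12$, a contradiction. ♦

**Proof of Theorem 3:** Assume (ii). The symmetry equations hold on $G$ exactly when they hold on each block, so $\mathrm{WPP}(G)$ is the product of the polyhedra of the blocks. Each block is a configuration graph of $G$, so its odd-cut and zigzag inequalities are also such inequalities of $G$. Now (i) follows from (B) and Theorem 1.

If (ii) fails, some block has at least five vertices and a $K_4$ minor, and hence contains a subdivision of $K_4$. If this subdivision is $K_4$ itself, 2-connectivity gives a path through a fifth vertex that can replace one of its edges. So $H$ has the underlying simple graph of $G_5$ as a minor. As $H$ is connected, the five branch sets can be taken to partition its vertex set.

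For each row of Table 3, choose one edge of $H$ between the corresponding branch sets, and give it the multiplicity and values of that row. Replace every other edge between different branch sets by an idle pair. Keep the edges inside the branch sets, and take a heavy extension. This gives a multigraph $G$ on $H$ and a point $x\in O(G)$.

By Lemmas 1(c), 1(d) and 5, $x$ satisfies all zigzag inequalities. If $x$ were a convex combination of tours, each would agree with $x$ on the idle pairs, and would therefore restrict to a tour of $G_5$. This contradicts Lemma 5, so (i) fails. ♦

## 4 Zigzag inequalities and Chvátal rank

The *Chvátal rank* of an inequality is the least $k$ for which it is valid for the $k$-th Chvátal closure of $P(G)$. It is shown in [3] that zigzag inequalities have rank at most two. For the facets of Theorem 2(a), a single rounding step never suffices, whatever multipliers are used.

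**Proposition 1** *A proper zigzag inequality with connected parts has Chvátal rank exactly two.*

**Proof:** Let $\hat x$ be a half-integral heavy extension of $x^\circ$. It violates the inequality, so it suffices to show that $\hat x$ lies in the first closure.

Otherwise there is an integer vector $\alpha$ such that $\beta=\min\{\alpha x:x\in P(G)\}$ satisfies $\beta\le\alpha\hat x<\lceil\beta\rceil$. By (A), both $2\beta$ and $2\alpha\hat x$ are integers, so $\alpha\hat x=\beta\notin\mathbb Z$. Thus $\hat x$ is optimal. Hence $\alpha x=\beta$ on the whole affine space defined by (2) and by the constraints (1), (3) that are tight at $\hat x$.

This space contains an integer point. Take $f\in N(z)\cap L_J$ and modify $x^\circ$ as follows. For $b\in C$, add $f_b-z_b$, measured along the zigzag, to the forward variable of $e_b$. For a diagonal $b$, replace the values $(\frac12,\frac12)$ by $(\frac{1+k}2,\frac{1-k}2)$, where $k=f_b-z_b=\pm1$. The result is integral, has net flow $f$, and keeps all tight constraints tight. Extend it integrally inside the parts, where no constraint is tight at $\hat x$. This gives $\beta\in\mathbb Z$, a contradiction. ♦

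## 5 Separation of zigzag inequalities

We now prove the conjecture of [3]. The hardness persists in the situation met by a cutting-plane algorithm, where odd-cut separation has already been completed.

**Theorem 4** *Given a simple graph $G$ and a rational point $x\in O(G)$, it is NP-complete to decide whether $x$ violates a zigzag inequality. The same holds for each of the three types separately, and also if only proper inequalities with connected parts are considered.*

**Proof:** The configuration is a certificate, so these problems are in NP. We reduce from the 3-terminal cut problem, which is NP-complete with unit weights [6]. Its input is a graph $\Gamma$, which we may take to be connected, three terminals, and an integer $k\ge0$. The question is whether the vertices can be partitioned into three sets, each containing one terminal, with at most $k$ edges between different sets.

Fix a type, and take the corresponding graph of Table 2 with its point $x^\circ$. Identify the terminals of $\Gamma$ with the vertices $1,3,4$, and replace each edge of $\Gamma$ by an idle pair. This gives a graph $G$ and a point $x^1\in O(G)$.

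Put $r=2$ for the odd and even-even types and $r=4$ for the odd-odd type, and let $\theta=1/(r(k+1))$. Obtain $x$ from $x^1$ by adding $\theta$ to one variable of each new edge. This is the variable of value 1 if $r=2$, and the variable of value 0 if $r=4$. Then $x\ge x^1$ and $x$ satisfies (2), so $x\in O(G)$.

Consider a configuration of the chosen type in which $t_e(x^1)=0$ on all new edges of $\delta(M^1\cup M^3)$. In a new pair of this cut, the edge that $x^1$ traverses along the zigzag is outside $F$, and the other edge is in $F$. When $x^1$ is changed to $x$, the pair increases $W$ by $(\frac12+\frac32)\theta$ if $r=2$, and by $(\frac32+\frac52)\theta$ if $r=4$. A new pair in any bundle $E_b$ increases $s_b$ by $2\theta$. From Table 1 we obtain:

> (∗) Each new pair joining different parts contributes at least $r\theta$ to $Z(x)-Z(x^1)$. It contributes exactly $r\theta$ if it lies in $E_{13}$, $E_{14}$ or $E_{34}$.

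Suppose that $Z(x)<0$ for a zigzag inequality of any type. Its coefficients are non-negative, so $Z(x^1)<0$. By Lemmas 1 and 4, it has the chosen type, the vertices $1,2,3,4$ lie in different parts, $Z(x^1)=-1$, and (∗) applies. So fewer than $1/(r\theta)=k+1$ edges of $\Gamma$ join different parts. Merging the part of vertex 2 with another part gives a 3-terminal cut with at most $k$ edges.

Conversely, suppose that such a cut exists, and take one of minimum size. Its three sets are connected, since a component without a terminal could be moved to a neighbouring set. Use these sets as $M^1,M^3,M^4$, and put $M^2=\{2\}$. Add to the set $F$ of Table 2 the new edges of $\delta(M^1\cup M^3)$ that $x^1$ traverses against the zigzag. The circulation $z$ is unchanged, so this configuration is proper, and its parts are connected. By (∗),

$$Z(x)\le-1+\frac{k}{k+1}<0 .$$

Finally, we make $G$ simple by subdividing every edge once. Shrinking one half of each edge recovers $G$, so $x$ has a heavy extension to the subdivided graph. By Lemma 1(d), this extension violates the same zigzag inequalities as $x$. Properness and connectedness of the parts are preserved. ♦
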